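# Telling a discrete perceptron from a continuous one

Claude

*Autonomous unpublished manuscript*

## Abstract

A perceptron with $N$ weights and binary output labels $\alpha N$ Gaussian inputs. We ask whether these examples reveal that its weights take only $2L+1$ equally spaced values, rather than being drawn uniformly from a sphere. For fixed $\alpha$ and $N\to\infty$, the crossover is proved to occur at a depth of order $\ln N$. Below it, one test exposes every discrete teacher. Above it, a suitably distributed discrete teacher defeats every test. For the root mean square depth the threshold is sharp when $q\ge1/2$, where $q(\alpha)$ is the Gibbs overlap, and equals $\sqrt{\ln N/(1-q)}/2\pi$. Rounding Gaussian weights to the nearest level goes unnoticed only for steps $o(N^{-1/8})$. The proofs rest on an exact limit for the error of the optimal test, valid for independent standardized weights under tail and moment conditions.

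## I. Introduction

Perceptrons of finite synaptic depth $L$ interpolate between the Ising and the spherical perceptron [1,2]. They can be trained by clipping a continuous student [3]. Rosen-Zvi and Kanter [1] analyzed this procedure for general $L$, and argued that its learning curve becomes the continuous one when $L$ is of order $\sqrt N$.

Their student is told that the teacher is discrete. Could it have found this out from the examples? This question defines a crossover that refers to no learning rule: the depth at which a discrete teacher can produce the same distribution of training sets as a spherical one.

The replica theory [4] and its rigorous version [5] do not answer it. They give the logarithm of the weight of the version space up to $o(N)$. Here the difference of two such logarithms is needed up to $o(1)$. Second moment methods reach this accuracy in detection problems, but typically where the signal is too weak to be estimated [6]. In our problem the student has a macroscopic overlap with the teacher under both hypotheses. The labels are also noiseless, so there is no noise to smooth out the grid.

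The closest earlier work concerns a scalar observed in Gaussian noise. Wu and Verdú [7] showed that a Gaussian input is imitated with an error exponentially small in the number of levels, whereas quantization gives a polynomial error. The number of levels needed is studied in [8] and determined up to constants in [9]. That noise hides a discrete Gaussian is the smoothing principle of lattice theory [10]. A version for statistical queries and discrete regression noise appears in [11]. We use these scalar ideas in section VI. The main new step is to show that the noiseless perceptron reveals no more about the distribution of its weights than such a scalar channel does.

We prove the following for Gaussian inputs and binary output. In (a)–(d), $\alpha$ is fixed and $q=q(\alpha)$ is the Gibbs overlap of the spherical perceptron.

(a) For independent standardized weights with Gaussian-type tails, the optimal test is governed by a power series $\Gamma_N(r)$ built from their Hermite moments. If $\Gamma_N$ stays bounded slightly beyond $r=q$, the limiting error is an explicit function of $\lim\Gamma_N(q)$.

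(b) The smallest depth at which some discrete ensemble is indistinguishable from the spherical teacher is of order $\ln N$. For $q\ge1/2$ its ratio to $\ln N$ lies asymptotically between $\frac1{2\pi}\sqrt{\frac{2q}{1-q}}$ and $\frac1{2\pi}\sqrt{\frac{1+q}{1-q}}$. The lower bound holds for every individual teacher.

(c) For $q\ge1/2$ the root mean square depth has the sharp threshold $\frac1{2\pi}\sqrt{\ln N/(1-q)}$.

(d) For Gaussian weights rounded with step $s\to0$, the crossover is at $s\sim N^{-1/8}$, with an explicit crossover function.

(e) For independent weights with a fixed bounded standardized law, detection takes of order $N^{1-1/k}$ examples, where the $k$th moment is the first non-Gaussian one.

Section II defines the model, and section III introduces the order parameters and states the general theorem. Section IV bounds the likelihood ratio, and section V attains the bound with a continuous student. Large and finite depths are treated in sections VI and VII. Section VIII lists open questions.

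## II. The Model

### A. The Architecture

A teacher $W\in\mathbb R^N$ labels $P$ independent standard Gaussian inputs by $S^\mu=\operatorname{sign}(W\cdot\xi^\mu)$. Only its direction $u=W/|W|$ matters. The teacher is *spherical* if $u$ has the uniform law $\sigma_0$.

The teacher is *discrete* if $W$ is a positive multiple of a nonzero integer vector $n$. It has *depth* $L$ if $\max_i|n_i|\le L$. Its root mean square depth is $\bar L=|n|/\sqrt N$. Every ensemble of independent, identically distributed weights of depth $L$ can be obtained by clipping a Gaussian vector, as in [1], with suitable limits between the levels.

In the ensembles below, $W=0$ has exponentially small probability. Its treatment does not affect any limit, and in the proofs we give it a uniform direction.

### B. The Test

Let $\mathbb P_0$ be the law of the training set for a spherical teacher, and $\mathbb P_1$ its law when $u$ has another distribution $\sigma_1$. Let $\Delta$ be their total variation distance. The smallest possible sum of the two error probabilities of a test is $1-\Delta$. Thus $\Delta\to0$ means that no procedure, whatever its cost, does better than guessing.

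The version space $K$ is the set of unit vectors consistent with all the examples. Given the inputs, the observed labels have probability $\sigma_0(K)$ or $\sigma_1(K)$. Hence
$$\Lambda=\frac{d\mathbb P_1}{d\mathbb P_0}=\frac{\sigma_1(K)}{\sigma_0(K)},\qquad \Delta=\mathbb E_0(1-\Lambda)_+ .\tag{1}$$

Throughout, $G$ is a standard Gaussian vector, and $\varphi$ and $H$ are the standard Gaussian density and upper tail. Positive constants $c,C$ do not depend on $N$, which is taken large. The symbol $O_P$ denotes a bound in probability.

## III. The Order Parameters

### A. The Overlap

Write $\langle\cdot\rangle$ for the uniform average over $K$, and set $\bar u=\langle u\rangle$ and $Q=|\bar u|^2$. By rotation invariance, $Q$ has the same law for every teacher.

The Gaussian measure restricted to the convex cone over $K$ has covariance at most the identity, and so do all its exponential tilts [12]. Its centered Laplace transform is therefore at most $e^{|\theta|^2/2}$. Its radius is independent of its direction and has mean at least $\sqrt{N-1}$. Jensen's inequality in the radius gives
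$$\langle e^{\theta\cdot(u-\bar u)}\rangle\le e^{|\theta|^2/(2N-2)}.\tag{2}$$
For two independent points of $K$, write $u\cdot u'-Q=u'\cdot(u-\bar u)+\bar u\cdot(u'-\bar u)$. Then (2) implies
$$\langle|u\cdot u'-Q|^j\rangle^{1/j}\le C\sqrt{j/N},\qquad j\ge1.\tag{3}$$

We need one result from the theory of learning. For a spherical teacher and $P/N\to\alpha$, Theorem 2 of [5] states that $|u\cdot u'|\to q(\alpha)$ in probability for almost every $\alpha$. Here $q\in(0,1)$ is the replica symmetric overlap [4], which solves
$$\frac q{\sqrt{1-q}}=\alpha\sqrt{\frac2\pi}\int\varphi(z)\,\frac{\varphi(\sqrt q z)}{H(\sqrt q z)}\,dz .\tag{4}$$
After division by $\sqrt q$, the left side increases with $q$. The right side decreases, because $g=\varphi/H$ satisfies $g(x)>xg'(x)$. So the solution is unique and continuous in $\alpha$.

By (3), $Q\to q$ in probability. This extends to every $\alpha$: since $\bar u$ is a martingale in $P$, we have $\mathbb E_0|\bar u_{P'}-\bar u_P|^2=\mathbb E_0Q_{P'}-\mathbb E_0Q_P$ for $P'>P$.

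We also need a bound for small $P$. Put $\theta=N\bar u$ in $e^{\theta\cdot\bar u}\le\langle e^{\theta\cdot u}\rangle\le e^{|\theta|^2/2N}/\sigma_0(K)$. Since $P$ labels have entropy at most $P\ln2$,
$$\mathbb E_0Q\le\frac2N\,\mathbb E_0\ln\frac1{\sigma_0(K)}\le\frac{2P\ln2}N.\tag{5}$$

### B. The Distribution of the Weights

Let $h_k$ be the Hermite polynomials, orthonormal for $\varphi$. Mehler's formula reads
$$\sum_{k\ge0}y^kh_k(x)^2=(1-y^2)^{-1/2}\exp\frac{yx^2}{1+y},\qquad0<y<1.\tag{6}$$
Let the weights be independent, with a common law that may depend on $N$. Define
$$c_k=\mathbb E\,h_k(W_1),\qquad\Gamma_N(r)=N\sum_{k\ge1}r^kc_k^2 .\tag{7}$$
We assume that the weights are standardized and have Gaussian-type tails:
$$\sqrt Nc_1\to0,\qquad\sqrt Nc_2\to0,\qquad\limsup_N\mathbb E\,e^{aW_1^2}<\infty\ \text{ for every }a<\tfrac12.\tag{H}$$
By (6), this gives $c_k^2\le C_yy^{-k}$ for every $y<1$. A Chernoff bound gives $\Pr(|W|^2<N/2)\le e^{-cN}$.

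**Theorem 1.** *Assume (H), let $P/N\to\alpha\in(0,\infty)$, and put $q=q(\alpha)$.*

*(i) If $\Gamma_N(r)$ is bounded for some $r\in(q,1)$ and $\Gamma_N(q)\to\tau^2$, then $\Delta\to\operatorname{erf}(\tau/\sqrt8)$.*

*(ii) If $\Gamma_N(r)\to\infty$ for some $r<q$, then $\Delta\to1$.*

The proof occupies the next two sections.

## IV. The Likelihood Ratio

### A. Expansion in Spherical Harmonics

Let $d_m$ be the dimension of the space of spherical harmonics of degree $m$. Let $p_m$ be the corresponding Gegenbauer polynomial, with $p_m(1)=1$. We use the addition theorem, Laplace's integral and the Poisson kernel in their standard forms [13]. For $m\le N$ we have $d_m\le\binom{N+m-1}m\le(2eN/m)^m$.

Fix $q_1>0$. The event $\mathcal G=\{Q\le q_1\}$ has the same probability under $\mathbb P_0$ and $\mathbb P_1$. For each unit vector $u$ put $f_u=1_{\mathcal G}1_K(u)/\sigma_0(K)$.

The norm $\mathbb E_0f_u^2$ does not depend on $u$. Averaging over $u$ bounds it by $\mathbb E_0[1/\sigma_0(K)]$, the expected number of realizable labelings, which is at most $2^P$. Rotations act continuously on $L^2(\mathbb P_0)$, so $\mathbb E_0f_uf_{u'}$ is a continuous positive definite function of $u\cdot u'$. Schoenberg's theorem [14] gives the uniformly convergent expansion
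$$\mathbb E_0f_uf_{u'}=\sum_{m\ge0}\lambda_md_m\,p_m(u\cdot u'),\qquad\lambda_m\ge0,\qquad\sum_m\lambda_md_m\le2^P.$$
Integration against $p_m$ shows that $\lambda_m=\mathbb E_0[1_{\mathcal G}\langle p_m(u\cdot u')\rangle]$.

Let $R$ be the cosine between two independent teachers drawn from $\sigma_1$. Integration against $\sigma_1\otimes\sigma_1$ yields
$$\mathbb E_0[1_{\mathcal G}\Lambda^2]=\mathbb P_0(\mathcal G)+\sum_{m\ge1}\lambda_mw_m,\qquad w_m=d_m\,\mathbb E\,p_m(R).\tag{8}$$
The examples enter only through $\lambda_m$, and the ensemble only through $w_m$. By the addition theorem, $\sqrt{w_m}$ is the maximum of $\int Y\,d\sigma_1$ over harmonics $Y$ of degree $m$ with unit norm in $L^2(\sigma_0)$. These harmonics satisfy $|Y|\le\sqrt{d_m}$. The sum in (8) equals $\mathbb E_0[1_{\mathcal G}(\Lambda-1)^2]$, so
$$\Delta\le\mathbb P_0(\mathcal G^c)+\Big(\sum_{m\ge1}\lambda_mw_m\Big)^{1/2}.\tag{9}$$

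Laplace's integral is $p_m(t)=\mathbb E(t+i\sqrt{1-t^2}\,U)^m$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$. Hence $|p_m(t)|\le\mathbb E[t^2+(1-t^2)U^2]^{j/2}$ for $j\le m$. Minkowski's inequality and (3) give
$$\lambda_m\le\big(q_1+C\sqrt{j/N}\big)^j,\qquad1\le j\le m.\tag{10}$$
Also $\Pr(|U|\ge t)\le(1-t^2)^{(N-2)/2}$. The same bound on $p_m$ therefore gives, for every $M$ and $0<t<1$,
$$\sum_{m>M}\lambda_mw_m\le2^P\Big[\Pr(|R|\ge t)+(1-t^2)^{\frac{N-2}2}+\big(1-(1-t^2)^2\big)^{\frac M2}\Big].\tag{11}$$

### B. Low Degrees

The first lemma compares the direction of the teacher with a noisy copy of its weights.

**Lemma 1.** *Assume (H) and let $0<r,\eta<1$. There are $F_m\ge0$ with $\sum_{m\ge1}F_m^2\le e^{\Gamma_N(r)}-1$ such that, for all $m\ge1$,*
$$\sqrt{w_m}\le[(1-\eta)r]^{-m/2}F_m+\sqrt{d_m}\,\big(e^{-cN}+2^{m/2}e^{-\eta r^2N/8}\big).\tag{12}$$
*The constant $c$ does not depend on $r,\eta,m$.*

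*Proof.* Let $f$ be the density of $\sqrt rW+\sqrt{1-r}\,G$ relative to the standard Gaussian measure $\gamma$. Each of its $N$ factors has Hermite coefficients $r^{k/2}c_k$. Thus $\|f\|^2=(1+\Gamma_N(r)/N)^N$ in $L^2(\gamma)$. Let $F_m$ be the norm of the projection of $f$ on the closed span of products of radial functions with harmonics of degree $m$. These spaces are orthogonal and $F_0\ge1$, which proves the bound on $\sum F_m^2$.

Take a unit-norm harmonic $Y$ of degree $m$, extended as a homogeneous polynomial. Put $t_0=\eta r^2$. For $w\ne0$,
$$Y\!\left(\frac w{|w|}\right)=\int_0^{t_0}\frac{t^{m/2-1}}{2^{m/2}\Gamma(m/2)}\,Y(w)e^{-t|w|^2/2}\,dt+Y\!\left(\frac w{|w|}\right)\Pr(\chi_m^2>t_0|w|^2),$$
where $\Gamma$ without a subscript is Euler's function. Since $\Pr(\chi^2_m>z)\le2^{m/2}e^{-z/4}$, the last term accounts for the last term of (12).

For $t\le t_0$, choose $v\ge0$ with $t=vr/\kappa$, where $\kappa=1+v(1-r)$. Let $g(x)=Y(x)e^{-v|x|^2/2}$. Completing the square and using the mean value property of $Y$, we get
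$$\mathbb E\,g(\sqrt rw+\sqrt{1-r}\,G)=r^{m/2}\kappa^{-N/2-m}\,Y(w)e^{-t|w|^2/2}.$$
Moreover $\|g\|^2=(1+2v)^{-N/2-m}Z$, where $Z=2^m\Gamma(N/2+m)/\Gamma(N/2)$, and
$$\frac{1+2v}{\kappa^2}=(1+t)^2-\frac{t^2}{r^2}\ge[1+(1-\eta)t]^2.$$
The inequality $|\int gf\,d\gamma|\le\|g\|F_m$ now gives
$$\big|\mathbb E\,Y(W)e^{-t|W|^2/2}\big|\le r^{-m/2}\sqrt Z\,F_m\,[1+(1-\eta)t]^{-N/2-m}.$$
Extend the integral of this bound to $(0,\infty)$. It is a beta integral, with value
$$[(1-\eta)r]^{-m/2}F_m\,\frac{\Gamma(N/2+m/2)}{\sqrt{\Gamma(N/2)\,\Gamma(N/2+m)}}.$$
The last ratio is at most one by log-convexity. ∎

### C. High Degrees

The grid is visible at high degrees. To control these we need only a large deviation bound.

**Lemma 2.** *Assume (H), and let $W_1$ converge in law to a standard Gaussian. For each fixed $t\in(0,1)$,*
$$\Pr(|R|\ge t)\le e^{o(N)}(1-t^2)^{N/2}.$$

*Proof.* Chernoff bounds with $\mathbb Ee^{W_1^2/4}\le C$ and $\mathbb Ee^{-AW_1^2}\to(1+2A)^{-1/2}$ show that $|W|^2/N\notin[1/A,A]$ has an arbitrarily large exponential cost when $A$ is large. We exclude this event for both teachers $W,W'$.

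Fix $t'<t$. There is a finite set of values $\kappa>0$ such that $R\ge t$ implies
$$2W\cdot W'\ge t'\big(|W|^2/\kappa+\kappa|W'|^2\big)$$
for one of them. Put $z=t'/(1-t'^2)$ and $\Psi(x,x')=\frac z2(2xx'-t'x^2/\kappa-t'\kappa x'^2)$. The displayed event has probability at most $(\mathbb Ee^{\Psi(W_1,W_1')})^N$.

We have $\Psi\le(x^2+x'^2)/4$, because $(\frac12+zt'/\kappa)(\frac12+zt'\kappa)\ge(\frac12+zt')^2\ge z^2$. By (H), $e^\Psi$ is uniformly integrable. Its expectation tends to the Gaussian value
$$\big[(1+zt'/\kappa)(1+zt'\kappa)-z^2\big]^{-1/2}\le\big[(1+zt')^2-z^2\big]^{-1/2}=\sqrt{1-t'^2}.$$
Let $t'\uparrow t$. For the negative tail, replace $W'$ by $-W'$. ∎

**Proposition 1.** *Assume (H), $P/N\to\alpha$ and $q<q_1<r<1$. If $\Gamma_N(r)$ is bounded, then*
$$\sum_{m\ge1}\lambda_mw_m\le e^{\Gamma_N(r)}-1+o(1).$$

*Proof.* Choose $\eta$ with $(1-\eta)r>q_1$. Then choose $\delta$ so small that $q_1+C\sqrt\delta\le(1-\eta)r$ and that the last term of (12) is exponentially small for $m\le\delta N$. By (10), $\sqrt{\lambda_mw_m}\le F_m+e^{-cN}$ in this range. These degrees contribute at most $e^{\Gamma_N(r)}-1+o(1)$.

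Since $\Gamma_N(r)$ is bounded, $c_k\to0$ for every $k\ge1$. All moments of $W_1$ thus tend to the Gaussian ones, and Lemma 2 applies. In (11), take $t$ close to one and then $M=AN$ with $A$ large. The degrees $m>AN$ then contribute $o(1)$.

For $\delta N<m\le AN$, (10) gives $\lambda_m\le e^{-c_0N}$ with some $c_0>0$. All $w_m$ are nonnegative, so for fixed $x\in(0,1)$ the Poisson kernel gives
$$x^mw_m\le\mathbb E\frac{1-x^2}{(1-2xR+x^2)^{N/2}}\le\mathbb E\max\{1-R^2,(1-x)^2\}^{-N/2}\le e^{o(N)}.$$
The last step follows from Lemma 2 on dividing the range of $|R|$ into finitely many short intervals. Choose $x$ with $x^{-A}\le e^{c_0/2}$. The remaining degrees contribute $o(1)$. ∎

## V. The Continuous Student

### A. Its Components

Let $\hat u$ be a unit vector computed from the examples by a rule that commutes with rotations. Put $J=\chi\hat u$, where $\chi$ is independent of everything else and distributed as $|G|$. For a spherical teacher, $J$ is exactly a standard Gaussian vector.

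For any teacher, the law of $\rho=\hat u\cdot u$ does not depend on $W$. Given $W$ and $\rho$, the part of $\hat u$ orthogonal to $u$ has a uniform direction. This is the familiar symmetry behind the clipping formulas of [1,3]. We may therefore write
$$J=\chi\rho u+\chi\sqrt{1-\rho^2}\,G^\perp/|G^\perp|,\qquad G^\perp=G-(G\cdot u)u,$$
with $\rho,W,G$ independent. If $|W|^2=N+O_P(\sqrt N)$, this becomes
$$J=J^*+\frac{\zeta_1W+\zeta_2G}{\sqrt N},\qquad J^*=\rho W+\sqrt{1-\rho^2}\,G,\tag{13}$$
with scalars $\zeta_1,\zeta_2=O_P(1)$.

Under (H), the statistics $X_k=N^{-1/2}\sum_ih_k(J_i)$ satisfy
$$X_k=\sqrt N\rho^kc_k+O_P(y^{-k/2})\tag{14}$$
for every fixed $y<1$, uniformly in $k$. Indeed, given $\rho$, the variables $h_k(J_i^*)$ are independent with mean $\rho^kc_k$. Their variances are at most $C_yy^{-k}$, by (6) and $(J_i^*)^2\le W_i^2+G_i^2$. Next, (6) and $h_k'=\sqrt k\,h_{k-1}$ give $|h_k'(x)|\le C_yy^{-k/2}e^{x^2/4}$. When $\zeta_1,\zeta_2$ are bounded, replacing $J^*$ by $J$ thus changes $X_k$ by at most
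$$Cy^{-k/2}\,\frac1N\sum_i(|W_i|+|G_i|)\,e^{0.3(W_i^2+G_i^2)}=O_P(y^{-k/2}).$$

Until section VII we take $\hat u=\bar u/|\bar u|$, the optimal student of [15]. For a spherical teacher, $u$ is uniform on $K$ given the examples. So (2) shows that $\rho\to\sqrt q$ in probability.

### B. Proof of Theorem 1

For (ii), choose $r<r_1<q$. Since $\Gamma_N(r)\le C\sup_kNr_1^kc_k^2$, there are $k=k_N\ge1$ with $Nr_1^kc_k^2\to\infty$. Apply (14) with $y>r_1/q$. Then $|X_k|\to\infty$ in probability under $\mathbb P_1$, while $\mathbb E_0X_k^2=1$. Hence $\Delta\to1$.

For (i), let $\Gamma_N(r_0)$ be bounded, with $r_0>q$. It suffices to treat subsequences along which $\sqrt Nc_k\to a_k$ for every $k$. Then $a_1=a_2=0$, and for $r<r_0$,
$$\Gamma_N(r)\to\tau(r)^2:=\sum_k r^ka_k^2.$$
The function $\tau(r)$ is continuous and $\tau(q)=\tau$. Take $q<q_1<r<r_0$, so that $\mathbb P_0(\mathcal G)\to1$. If $\tau=0$, use (9) and Proposition 1 and let $r\downarrow q$.

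If $\tau>0$, fix a large $k_0$ and put
$$\tau_0^2=\sum_{k=3}^{k_0}q^ka_k^2,\qquad T=\frac1{\tau_0}\sum_{k=3}^{k_0}q^{k/2}a_kh_k,\qquad X=\frac1{\sqrt N}\sum_iT(J_i).$$
Under $\mathbb P_0$, $X$ tends in law to $\mathcal N(0,1)$. Under $\mathbb P_1$ it tends to $\mathcal N(\tau_0,1)$. With $J^*$ in place of $J$, this is Lyapunov's theorem conditional on $\rho$. By Taylor's formula, the correction due to (13) is
$$\frac1N\sum_iT'(J_i^*)(\zeta_1W_i+\zeta_2G_i)+o_P(1).$$
The coefficients of $\zeta_1$ and $\zeta_2$ tend to their Gaussian expectations. Integration by parts shows that both are multiples of $\int T''\varphi$, which is zero.

Let $\ell_M=\min\{e^{\tau_0X-\tau_0^2/2},M\}$. Since $\mathbb E_0[1_{\mathcal G}\Lambda\ell_M]=\mathbb E_1[1_{\mathcal G}\ell_M]$, the two limit laws, (8) and Proposition 1 give
$$\limsup_{M\to\infty}\limsup_{N\to\infty}\mathbb E_0(1_{\mathcal G}\Lambda-\ell_M)^2\le e^{\tau(r)^2}-e^{\tau_0^2}.$$
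The right side vanishes as $r\downarrow q$ and $k_0\to\infty$. By (1),
$$\Delta\to\int\varphi(x)\,(1-e^{\tau x-\tau^2/2})_+\,dx=\operatorname{erf}(\tau/\sqrt8).\qquad∎$$

The proof also shows that, in case (i), a test based on the components of the continuous student alone is asymptotically optimal.

## VI. Large Synaptic Depth

In this section $P/N\to\alpha\in(0,\infty)$.

### A. The Smallest Invisible Depth

Put $\beta=1/(1-q)$ for $q\ge1/2$, and $\beta=4q$ for $q<1/2$.

**Theorem 2.** *Fix $\epsilon\in(0,1)$.*

*(i) There is a test which accepts the spherical teacher with probability tending to one, and rejects with probability tending uniformly to one every discrete teacher with*
$$\bar L^2\le(1-\epsilon)\frac{\beta\ln N}{4\pi^2}\qquad\text{or}\qquad L\le(1-\epsilon)^2\,\frac{\sqrt{2q\beta}}{2\pi}\ln N.$$

*(ii) There is an ensemble of independent discrete weights with $\Delta\to0$ and*
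$$L\le\frac{1+\epsilon}{2\pi}\sqrt{\frac{1+q}{1-q}}\,\ln N,\qquad\bar L^2\le\frac{(1+\epsilon)\ln N}{4\pi^2(1-q)}.$$
*The bound on $\bar L$ holds with probability tending to one.*

*Proof of (i).* Scale the teacher so that $|W|^2=N$. Its weights are then multiples of $1/\bar L$, and (13) holds uniformly in $W$. The test accepts if $J$ passes two checks.

*The first check detects a coarse grid.* Let $\phi(\omega)=N^{-1}\sum_je^{i\omega J_j}$. We require
$$|\phi(\omega)-e^{-\omega^2/2}|\le N^{-1/2}\ln^2N\qquad\text{for all }|\omega|\le\ln N.$$
A spherical teacher passes with probability tending to one. This follows from Hoeffding's inequality on a grid of mesh $1/N$, together with $|\phi'|\le N^{-1}\sum_j|J_j|$.

For a discrete teacher, $\psi(\theta)=N^{-1}\sum_je^{i\theta W_j}$ has period $2\pi\bar L$. Suppose that $2\pi\bar L\le B$, where $B^2=(1-\epsilon)\beta\ln N$. Then some multiple $b$ of the period lies in $[B/2,B]$.

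At any frequency determined by $\rho$ and $W$, Chebyshev's inequality and (13) give
$$\phi(\omega)=\psi(\rho\omega)e^{-(1-\rho^2)\omega^2/2}+O_P\big((1+|\omega|)N^{-1/2}\big).$$
Fix $z\in(\frac12,1)$, and take $\omega=\theta/\rho$ with $\theta=zb$ and $\theta=-(1-z)b$. Outside an event of vanishing probability, passing the check implies
$$|\psi(\theta)-e^{-\theta^2/2}|\le N^{-1/2+o(1)}e^{(1-q)\theta^2/2q}$$
at both points. But $\psi$ has the same value at these points. Since $z>1/2$ and $b\to\infty$, we obtain
$$\tfrac12e^{-(1-z)^2b^2/2}\le N^{-1/2+o(1)}e^{(1-q)z^2b^2/2q},$$
that is,
$$\Big[(1-z)^2+\frac{1-q}qz^2\Big]b^2\ge(1-o(1))\ln N.$$
The infimum of the bracket over $z\in(\frac12,1)$ is $1/\beta$. For a suitable $z$ this contradicts $b\le B$, so the teacher is rejected.

*The second check detects a short range.* Let $\nu(y)$ count the components $J_i>y$, and put $y=\sqrt{2(1-\epsilon)\ln N}$. We require
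$$\nu(y+1)\ge e^{-y-2}\nu(y)>0.$$
A spherical teacher passes, because $NH(y+1)\to\infty$ and $H(y+1)/H(y)\sim e^{-y-1/2}$.

Suppose that $2\pi\bar L>B$ and that $L$ obeys the bound in (i). Then $\max_i|W_i|\le L/\bar L\le(1-\epsilon)\sqrt q\,y$. By (13), $\max_i|J_i-J_i^*|\le\delta_N:=N^{-1/4}$ with probability tending to one.

Condition on $\rho$ close to $\sqrt q$ and on the set of indices with $J_i^*>y+\delta_N$. To pass, this set must be nonempty, and a fraction at least $e^{-y-2}$ of it must have $J_i^*>y+1-\delta_N$. Since $H(x+d)\le e^{-xd}H(x)$, each index does so with conditional probability at most
$$\exp\Big[-(1-2\delta_N)\frac{y-\rho\max_i|W_i|}{1-\rho^2}\Big]\le e^{-(1+c)y}.$$
By Markov's inequality, the probability of passing is at most $e^{2-cy}+o(1)$.

*Proof of (ii).* Give the weight $js$, for $|j|\le L$, a probability proportional to $\varphi(js)$. Put $b=2\pi/s$. For a complex measure $\nu$ on the line define
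$$\|\nu\|_r^2=\sum_{k\ge0}r^k\Big|\int h_k\,d\nu\Big|^2.$$

By Poisson summation, $s\sum_{j\in\mathbb Z}\varphi(js)\delta_{js}$ has the same moments as $\sum_{j\in\mathbb Z}e^{ijbx}\varphi(x)dx$. The measure $e^{i\omega x}\varphi(x)dx$ has Hermite moments $(i\omega)^ke^{-\omega^2/2}/\sqrt{k!}$, and hence norm $e^{-(1-r)\omega^2/2}$. For the omitted levels $|j|>L$, (6) gives $\varphi(x)\|\delta_x\|_r=Ce^{-x^2/(2+2r)}$.

By the triangle inequality, the distance from $s\sum_{|j|\le L}\varphi(js)\delta_{js}$ to the Gaussian law is at most
$$C\big(e^{-(1-r)b^2/2}+e^{-(Ls)^2/(2+2r)}\big).$$
The term $k=0$ shows that normalizing the mass changes only $C$. Therefore
$$\Gamma_N(r)\le CN\big(e^{-(1-r)b^2}+e^{-(Ls)^2/(1+r)}\big).$$

Take $b^2=(1+\epsilon/2)\ln N/(1-r)$, and the least $L$ with $(Ls)^2\ge(1+\epsilon/2)(1+r)\ln N$. Then $\Gamma_N(r)\to0$ and (H) holds. For $r>q$, Theorem 1 gives $\Delta\to0$. Finally $L=(Ls)b/2\pi$, and $\bar Ls\to1$ in probability. The stated bounds follow for $r$ close to $q$. ∎

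Numerically, (4) gives $q\ge1/2$ for $\alpha$ above about $1.04$. In this range the two thresholds for $\bar L$ coincide. The two constants for $L$ differ by the factor $\sqrt{(1+q)/2q}$, which tends to one as $\alpha\to\infty$. Both then grow as approximately $0.162\,\alpha$.

### B. Clipping to the Nearest Level

The ensemble just constructed requires carefully placed limits. With limits halfway between the levels, the grid must be much finer.

**Theorem 3.** *Round independent standard Gaussian weights to the nearest multiple of $s$. If $s\to0$ and $Ns^8\to a\in[0,\infty]$, then*
$$\Delta\to\operatorname{erf}(\tau/\sqrt8),\qquad\tau^2=\frac{a\,q^4}{345600}.$$
*The same holds if the levels are cut off at any depth $L\ge2\sqrt{\ln N}/s$.*

*Proof.* The cutoff alters no weight, with probability tending to one, so we ignore it. What follows is a quantitative form of Sheppard's corrections.

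Let $V$ be uniform on $[-\frac12,\frac12]$ and independent of $G_1$, and let $M(z)=\mathbb Ee^{z(G_1+sV)}$. With $b=2\pi/s$, Poisson summation shows that a rounded weight has Laplace transform $\sum_jM(z+ijb)$. For $|z|\le2$, the terms $j\ne0$ total $O(e^{-b^2/4})$.

Divide the weights by $\sqrt{1+s^2/12}$, which leaves the labels unchanged. Cauchy's estimate on $|z|=1$, applied to $\sum_kc_kz^k/\sqrt{k!}=\mathbb Ee^{zW_1-z^2/2}$, gives
$$c_k=\Big(\frac{s^2}{12+s^2}\Big)^{k/2}\mathbb Eh_k(\sqrt{12}\,V)+O\big(\sqrt{k!}\,e^{-b^2/4}\big).$$
The main term vanishes for $k=1,2,3$. Since $\mathbb Eh_4(\sqrt{12}V)=-\frac65/\sqrt{24}$, we get $c_4^2\sim s^8/345600$.

If $a<\infty$, then $b\ge cN^{1/8}$. The error terms are negligible for $k\le\ln^2N$, and (H) holds. Larger $k$ contribute $o(1)$ to $\Gamma_N(r)$, because $c_k^2\le C_yy^{-k}$. Thus $\Gamma_N(r)\to ar^4/345600$ for every $r<1$, and Theorem 1(i) applies.

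If $a=\infty$, divide by the exact standard deviation instead. This ensures (H) and changes $c_4$ only by $O(e^{-b^2/4})$. Then $Nc_4^2\to\infty$, and Theorem 1(ii) applies. ∎

## VII. Finite Synaptic Depth

For a fixed distribution of the weights, discreteness is detected while the overlap with the teacher still vanishes.

**Theorem 4.** *Let the weights be independent with a fixed bounded law of mean zero and variance one. Let $k\ge3$ be the first positive index with $c_k\ne0$. Then $\Delta\to0$ if $P/N^{1-1/k}\to0$, and $\Delta\to1$ if $P/N^{1-1/k}\to\infty$.*

*Proof.* For detection, take $\hat u$ along the Hebb vector $\sum_\mu S^\mu\xi^\mu$. Its component along $u$ is $(1+o_P(1))P\sqrt{2/\pi}$. Its orthogonal part has squared length distributed as $P\chi^2_{N-1}$. Hence $\rho^2\ge c\min(1,P/N)$ with probability tending to one. If $P/N^{1-1/k}\to\infty$, then $|X_k|\to\infty$ by (14), while $\mathbb E_0X_k^2=1$.

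For the converse, choose $q_1$ with $P/N\ll q_1\ll N^{-1/k}$. By (5), $\mathbb P_0(\mathcal G)\to1$. For $m\le\delta N$ put
$$x_m=\frac mN\ln\frac{2eN}m,\qquad r_m=C_1(q_1+\sqrt{x_m}).$$
Choose $C_1$ large and then $\delta$ small. Then $r_m\le1/2$, $d_m\le e^{Nx_m}$, and $\lambda_m\le(r_m/8)^m$ by (10). Apply Lemma 1 with $r=r_m$ and $\eta=1/2$. The last bracket in (12) is at most $2e^{-Nx_m}$, so
$$\lambda_mw_m\le2\cdot4^{-m}\big(e^{\Gamma_N(r_m)}-1\big)+8\Big(\frac m{2eN}\Big)^m.$$
Here
$$\Gamma_N(r_m)\le CNr_m^k\le o(1)+C'm\sqrt{m/N}\,\ln^{3/2}(2eN/m).$$
This tends to zero for fixed $m$, and is at most $m+o(1)$ when $\delta$ is small. Since $e<4$, dominated convergence shows that the degrees $m\le\delta N$ contribute $o(1)$.

Hoeffding's inequality gives $\Pr(|R|\ge1/2)\le e^{-cN}$. By (11), the other degrees contribute at most $2^Pe^{-cN}\to0$. Now (9) gives $\Delta\to0$. ∎

As an example, take the diluted Ising teacher, $W_i=0,\pm1$. With three equally likely values, as in [1], the standardized fourth moment is $3/2$, and the threshold is $P\sim N^{3/4}$. The same exponent holds for the Ising teacher and for equally likely levels of any fixed depth.

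If instead $0$ has probability $2/3$ and each sign has probability $1/6$, the standardized fourth moment is $3$ and the sixth is $9$. The Gaussian values are $3$ and $15$, so $k=6$. This teacher passes for a spherical one until $P\sim N^{5/6}$.

## VIII. Conclusions

We compared discrete and spherical teachers through the examples they produce. At fixed $\alpha$, a depth of order $\ln N$ is necessary and sufficient for a suitably distributed discrete teacher to be indistinguishable from a spherical one. This amounts to $\log_2\ln N+O(1)$ bits per weight. The choice of the clipping limits matters greatly, since rounding to the nearest level requires a step smaller than $N^{-1/8}$.

Several questions remain open. We have not determined the exact constant for $L/\ln N$ at finite $\alpha$, nor the constant for $\bar L$ when $q<1/2$. The theorems do not cover $\alpha$ growing with $N$. Finally, the expansion (8) relies on rotation invariance. Binary inputs, or a continuous teacher drawn from a hypercube, would need a different argument.
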